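\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\let\phi\varphi
\let\eps\varepsilon
\newcommand{\erre}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\iO}{\int_\Omega}
\newcommand{\iD}{\int_D}
\newcommand{\zz}{\mathbf z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\LT}[2]{L^{#1}(0,T;#2)}
\newcommand{\HT}[1]{H^1(0,T;#1)}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}
\DeclareMathOperator{\dive}{div}
\allowdisplaybreaks

\begin{document}

\title{Boundedness, strict separation and nutrient control\\
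for a viscous Cahn--Hilliard--Keller--Segel model\\ in every dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a tumor growth model with constant mobilities, in which a viscous Cahn--Hilliard equation with a potential of logarithmic type is coupled to a Keller--Segel equation for a nutrient. Gilardi, Signori and Sprekels analyzed this model and its optimal control in two dimensions and with a logistic nutrient source. Keeping their size condition on the tumor mass source, we remove both restrictions. The domain is smooth and bounded, of any dimension $d\ge2$. The initial phase is Lipschitz continuous and separated from the pure states, the initial nutrient is bounded and nonnegative, and the control is a nonnegative function in $L^\nu$ with $\nu>(d+2)/2$. The nutrient source is smooth, preserves positivity and grows at most linearly from above; in particular, it may vanish. For all positive values of the viscosity and of the chemotactic coefficient, we prove that there is a unique global solution with bounded nutrient and strictly separated phase. The estimates are uniform in time if the nutrient mass and the local-in-time norms of the control stay bounded. The condition on $\nu$ is sharp. We then obtain optimal controls and first-order optimality conditions in every dimension $d\ge2$.

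\vskip3mm
\noindent{\bf Keywords:} viscous Cahn--Hilliard equation, Keller--Segel equation, global regularity, separation property, optimal control, tumor growth.

\vskip3mm
\noindent{\bf AMS (MOS) Subject Classification:} 35B65, 35K55, 35Q92, 49J20, 49K20.
\end{abstract}

\section{Introduction}

Fix an integer $d\ge2$, a smooth, bounded and connected open set $\Omega\subset\erre^d$, and a time $T>0$. We write $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$, and $\dn$ is the outward normal derivative. This paper is concerned with the {\em state system}
\begin{alignat}{2}
&\dt\phi-\Delta\mu+m\phi=\gamma(\phi,\sigma)&&\quad\text{in }Q,\label{e1}\\
&\tau\dt\phi-\Delta\phi+F'(\phi)-\chi\sigma=\mu&&\quad\text{in }Q,\label{e2}\\
&\dt\sigma-\Delta\sigma+\chi\dive(\sigma\nabla\phi)=f(\phi,\sigma)+u&&\quad\text{in }Q,\label{e3}\\
&\dn\phi=\dn\mu=\dn\sigma=0&&\quad\text{on }\Sigma,\label{bc}\\
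&\phi(0)=\phi_0,\quad\sigma(0)=\sigma_0&&\quad\text{in }\Omega,\label{ic}
\end{alignat}
and with its optimal control through the nutrient supply $u$.

The phase field $\phi$ distinguishes tumor tissue ($\phi=1$) from healthy tissue ($\phi=-1$), $\mu$ is its chemical potential, and $\sigma$ is the nutrient concentration. The constants $\tau>0$ and $\chi>0$ measure viscosity and chemotaxis. The term $\gamma(\phi,\sigma)-m\phi$ is a source of tumor mass, and $f$ is a source of nutrient. The potential $F$ confines $\phi$ to $[-1,1]$, the main example being
\begin{equation}\label{log}
F(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)-c_0s^2 .
\end{equation}
The underlying free energy is
\[
\mathcal F(\phi,\sigma)=\iO\Bigl(\frac12|\nabla\phi|^2+F(\phi)+\sigma(\ln\sigma-1)+\chi\sigma(1-\phi)\Bigr).
\]
The principal part of \eqref{e2}--\eqref{e3} is that of the fully parabolic Keller--Segel system, whose solutions can blow up in finite time \cite{Win}.

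The nonviscous model with logistic source was studied by Rocca, Schimperna and Signori \cite{RSS}, who obtained the separation of $\phi$ from $\pm1$ for $d=2$. The three-dimensional regularity theory in \cite{RSS} and in Schimperna and Segatti \cite{SS} requires $\chi$ to be small compared with the quadratic damping. Without damping, Giorgini, He and Wu \cite{GHW} constructed global strong solutions to a related two-dimensional fluid model. For $d=3$ and $\tau=0$, Lasarzik, Rocca and Schimperna \cite{LRS} obtained global very weak solutions, local strong solutions and weak-strong uniqueness, also without damping.

Our starting point is the paper \cite{GSS} by Gilardi, Signori and Sprekels. They treat \eqref{e1}--\eqref{ic} with $d=2$, $\chi=1$, $f=\sigma-\sigma^2$, the potential \eqref{log} and bounded controls, and they minimize the cost functional
\begin{align}
\mathcal J(u;\phi,\sigma):={}&\frac{\alpha_1}2\int_Q|\phi-\phi_Q|^2+\frac{\alpha_2}2\iO|\phi(T)-\phi_T|^2\nonumber\\
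&+\frac{\alpha_3}2\int_Q|\sigma-\sigma_Q|^2+\frac{\alpha_4}2\iO|\sigma(T)-\sigma_T|^2+\frac{\alpha_5}2\int_Q|u|^2.\label{cost}
\end{align}
They single out the lack of a separation property as the obstacle in dimension three. The later control theory for a multi-species model in \cite{CGSS} is two-dimensional as well.

We prove well-posedness, boundedness of $\sigma$ and strict separation of $\phi$ for every $d\ge2$ and every $\chi>0$, with no damping in \eqref{e3}. The controls are nonnegative and belong to $L^\nu(Q)$ with $\nu>(d+2)/2$, and the initial data are bounded and separated as specified in Section~\ref{STAT}. The constants depend on $T$ only through the total nutrient mass. The control theory of \cite{GSS} is then carried over to this setting. Our argument needs $\tau>0$ and constant mobilities, and we make no claim for $\tau=0$.

For $d\ge3$ the free energy is supercritical with respect to the Keller--Segel scaling. We therefore work with a scale-invariant local average of $\sigma+|\nabla\phi|^2$, to which we add a term controlling the nonlocal quantity $\mu$. We show that this average is halved from one scale to the next in three situations: when it is large, when it is small, and when $|\nabla\phi|^2+\sigma(1-\phi)$ is small in comparison with it. A monotonicity formula for $(1-\phi)^2$ bounds the number of the remaining scales. This gives a decay rate, and hence a bound for $\sigma$. Separation then follows from a strict contraction property of $(I-\tau\Delta)^{-1}$, which is due to the constraint on the mean value of $\phi$.

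The closest work in method is that of Shi, Wang and Yang \cite{SWY1,SWY2} on chemotaxis with signal consumption. They combine a bounded signal, a local entropy estimate with normalized density, the backward heat kernel and a smallness criterion, and they reach all dimensions in \cite{SWY2}. Our proof shares these ingredients. However, their entropy inequality relies on the consumption term, whereas here $\sigma$ produces the signal, which is kept bounded only by the singular term $F'$. Iterations of scale-invariant quantities and backward heat kernels are classical in regularity theory (see, e.g., \cite{CKN,Str}), as is the substitution $w=\sigma e^{-\chi\phi}$ in drift-diffusion problems.

\section{Statement of the problem and results}\label{STAT}

We set
\[
H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\dn v=0\},
\]
and use the Hilbert triplet $(V,H,V^*)$ with pairing $\langle\cdot,\cdot\rangle$. The norm of $H$ is $\|\cdot\|$, the $L^p$ norms on $\Omega$ or $Q$ are $\|\cdot\|_p$, and $v_\Omega$ is the mean value of $v$ over $\Omega$. Our structural assumptions are the following:
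\begin{align}
&\tau,\ m,\ \chi>0,\qquad \gamma\in C^1(\erre^2),\quad \sup|\gamma|<m;\label{hp1}\\
&F\in C^0([-1,1])\cap C^2(-1,1),\quad F''>-2c_0,\quad\lim_{s\to\pm1}F'(s)=\pm\infty;\label{hp2}\\
&f\in C^1(\erre^2),\quad f(s,0)\ge0,\quad f(s,y)\le C_f(1+y)\quad\text{for }|s|\le1,\ y\ge0.\label{hp3}
\end{align}
Here, $c_0$ and $C_f$ are nonnegative constants. The potential \eqref{log} is allowed, and so are $f=0$, $f=\sigma$ and $f=\sigma-\sigma^2$. We abbreviate $S:=\gamma(\phi,\sigma)-m\phi$. As for the data, we fix $\nu\in(\frac{d+2}2,\infty]$ and $M>0$ and assume that
\begin{align}
&\phi_0\in W^{1,\infty}(\Omega),\quad\|\phi_0\|_\infty<1,\qquad\sigma_0\in L^\infty(\Omega),\quad\sigma_0\ge0;\label{hp4}\\
&u\ge0,\quad\|u\|_{L^\nu(\Omega\times I)}\le M\quad\text{for every interval $I\subset(0,T)$ with $|I|\le1$}.\label{hp5}
\end{align}

By a {\em solution} we mean a triplet $(\phi,\mu,\sigma)$ with
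\begin{align}
&\phi\in\HT H\cap\LT2W,\quad|\nabla\phi|\in L^\infty(Q),\quad\|\phi\|_\infty<1,\qquad\mu\in\LT2W,\label{reg1}\\
&\sigma\in\HT{V^*}\cap\LT2V\cap L^\infty(Q),\label{reg2}
\end{align}
that satisfies \eqref{e1}--\eqref{e2} a.e.\ in $Q$, the initial conditions \eqref{ic}, and
\begin{equation}\label{weak}
\langle\dt\sigma,v\rangle+\iO(\nabla\sigma-\chi\sigma\nabla\phi)\cdot\nabla v=\iO(f(\phi,\sigma)+u)v
\end{equation}
for every $v\in V$, a.e.\ in $(0,T)$.

\begin{theorem}\label{Main}
Let $d\ge2$ and assume \eqref{hp1}--\eqref{hp5}. Then the state system has a unique solution. It satisfies $\sigma\ge0$ and
\begin{equation}\label{stab}
\|\nabla\phi\|_\infty+\|\mu\|_\infty+\|\sigma\|_\infty\le K_1,\qquad|\phi|\le1-\delta_0\quad\text{a.e.\ in }Q,
\end{equation}
where $K_1>0$ and $\delta_0\in(0,1)$ depend only on the structure, $\Omega$, $\nu$, $M$, the initial data and $T$. Moreover, the following holds.

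{\rm(a)} $K_1$ and $\delta_0$ depend on $T$ only through an upper bound $L$ for $\sup_t\|\sigma(t)\|_1$. In particular, they are independent of $T$ if $f(s,y)\le a-by$ on $[-1,1]\times[0,\infty)$ with $a,b>0$, as in the logistic case, or if $f\le0$ on this set and $\|u\|_{L^1(Q)}\le M$.

{\rm(b)} If, in addition, $\phi_0\in H^3(\Omega)\cap W$ and $\sigma_0\in V$, then
\begin{align*}
&\phi\in W^{1,\infty}(0,T;V)\cap\HT W\cap\LT\infty{H^3(\Omega)},\qquad\mu\in\LT\infty W,\\
&\sigma\in\HT H\cap C^0([0,T];V)\cap\LT2W .
\end{align*}
\end{theorem}

For $d\le3$ we have $H^3(\Omega)\subset W^{1,\infty}(\Omega)$. Thus, part (b) yields the regularity stated in \cite[Thm.~2.1]{GSS}, for the same initial data, also in three dimensions.

\begin{theorem}\label{Contdep}
Assume \eqref{hp1}--\eqref{hp4}, let $u_1,u_2$ satisfy \eqref{hp5}, and let $(\phi,\mu,\sigma)$ be the difference of the corresponding solutions. Then
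\begin{align}
&\|\phi\|_\infty+\|\nabla\phi\|_\infty+\|\mu\|_\infty+\|\sigma\|_\infty\le K_2\|u_1-u_2\|_\nu,\label{cd1}\\
&\|\phi\|_{\HT H\cap\LT\infty V\cap\LT2W}+\|\mu\|_{\LT2W}\nonumber\\
&\qquad+\|\sigma\|_{\HT{V^*}\cap\LT\infty H\cap\LT2V}\le K_2\|u_1-u_2\|_2,\label{cd2}
\end{align}
where $K_2$ depends only on the structure, $\Omega$, $\nu$, $M$, the initial data and $T$.
\end{theorem}

\begin{remark}
No sign condition on $u$ is stated in \cite{GSS}, but some restriction is necessary. Take $f=\sigma-\sigma^2$, $\sigma_0=0$ and $u\equiv-1$. By Jensen's inequality, $y:=\sigma_\Omega$ satisfies $y'\le y-y^2-1\le-(1+y^2)/2$, so there is no solution if $T\ge\pi$. The range of $\nu$ cannot be enlarged either; see Remark~\ref{Sharp}.
\end{remark}

For the control problem, we put $\cU:=L^\nu(Q)$ and assume that
\begin{align}
&\alpha_1,\dots,\alpha_5\ge0,\qquad\phi_Q,\sigma_Q\in L^2(Q),\qquad\phi_T,\sigma_T\in H;\label{hp6}\\
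&\Uad\subset\{u\in\cU:u\ge0\}\text{ is nonempty, convex, bounded in $\cU$, closed in $L^2(Q)$.}\label{hp7}
\end{align}
Box constraints $0\le u_{\min}\le u\le u_{\max}$ with $u_{\min},u_{\max}\in\cU$ are an example. The problem is to
\begin{equation}\label{CP}
\text{minimize $\mathcal J(u;\phi,\sigma)$ over $u\in\Uad$, where $(\phi,\mu,\sigma)$ is the state associated with $u$.}
\end{equation}
Theorems~\ref{Main} and~\ref{Contdep} are proved in Section~\ref{STATE}. In Section~\ref{CONTROL} we show that \eqref{CP} has a solution, and that every solution $u^*$ satisfies $\int_Q(r+\alpha_5u^*)(u-u^*)\ge0$ for all $u\in\Uad$, where $r$ is a component of the adjoint state.

We close this section with some tools. Since $s\mapsto F(s)+c_0s^2$ is convex,
\begin{equation}\label{conv}
F'(s)(k-s)\le C_F:=2\max|F|+4c_0\qquad\text{for }|s|<1,\ |k|\le1.
\end{equation}
Let $P_t$ be the Neumann heat semigroup on $\Omega$ and $G(x,y,t)$ its kernel, which is symmetric in $x,y$ and has integral one in each of them. For every $t_1>0$ there is $C>0$ such that, for $0<t\le t_1$,
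\begin{align}
&G+t^{1/2}|\nabla_xG|+t|\Delta_xG|\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\label{G1}\\
&G\ge C^{-1}t^{-d/2}e^{-C|x-y|^2/t},\label{G2}\\
&|\nabla P_tv|^2\le CP_t(|\nabla v|^2)\quad\text{for }v\in V.\label{G3}
\end{align}
For \eqref{G1} see \cite{EI}, and for \eqref{G2} see \cite{CK}. Inequality \eqref{G3} is also known, and we recall its proof. By density, let $v$ be a finite sum of eigenfunctions, and put $h=P_tv$. One has $\dn|\nabla h|^2\le\kappa|\nabla h|^2$ with $\kappa=\kappa(\Omega)$ by \cite[Lemma~4.2]{MS}. Choose $a\in C^\infty(\overline\Omega)$ with $\dn a=-\kappa$. Then $\xi:=e^a|\nabla h|^2$ satisfies $\dn\xi\le0$ and
\[
\dt\xi-\Delta\xi=-e^a\bigl(2|D^2h|^2+4D^2h\nabla h\cdot\nabla a+(\Delta a+|\nabla a|^2)|\nabla h|^2\bigr)\le C\xi,
\]
and the maximum principle gives \eqref{G3}.

Finally, we need the Neumann resolvent $R:=(I-\tau\Delta)^{-1}=\int_0^\infty e^{-s}P_{\tau s}\,ds$. It maps $H$ onto $W$, is a contraction in every $L^p(\Omega)$, and satisfies $R1=1$. By \eqref{G2}, there is $C_R>0$ such that
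\begin{equation}\label{Rlow}
Rv\ge C_R^{-1}\iO v\qquad\text{for every nonnegative }v\in H.
\end{equation}

The letter $c$ denotes positive constants that may vary from one occurrence to the next. In Sections~\ref{APRIORI} and~\ref{GLOBAL} they depend only on the structure, $\Omega$, $\nu$, $M$, the initial data and the mass bound $L$. Afterwards they may depend on $T$ as well. A subscript indicates a further dependence.

\section{The state system}\label{STATE}

\subsection{Local existence}\label{LOCAL}

Eliminating $\dt\phi$ from \eqref{e1}--\eqref{e2} gives $(I-\tau\Delta)\mu=-\Delta\phi+F'(\phi)-\chi\sigma+\tau S$. Since $-R\Delta\phi=\tau^{-1}(\phi-R\phi)$, the two equations are equivalent to
\begin{align}
&\mu=\tau^{-1}(\phi-R\phi)+R\bigl(F'(\phi)-\chi\sigma+\tau S\bigr),\label{mu}\\
&\tau\dt\phi-\Delta\phi=B:=\mu-F'(\phi)+\chi\sigma.\label{B}
\end{align}
We regard $\mu$ and $B$ as functions of $\zz=(\phi,\sigma)$. They contain no derivatives of $\zz$.

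Put $|\zz|_*:=\|\phi\|_\infty+\|\nabla\phi\|_\infty+\|\sigma\|_\infty$. Let $\cX$ be the Banach space of those $\zz\in C^0([0,T];H\times H)$ for which $\|\zz\|_\cX:=\sup_t|\zz(t)|_*$ is finite, and let $\mathcal O$ be its open subset defined by $\|\phi\|_{L^\infty(Q)}<1$. We define $\cT=(\cT_1,\cT_2):\mathcal O\times\cU\to\cX$ by
\begin{align}
\cT_1(\zz,u)(t)&:=P_{t/\tau}\phi_0+\frac1\tau\int_0^tP_{(t-s)/\tau}B(s)\,ds,\label{T1}\\
\cT_2(\zz,u)(t)&:=P_t\sigma_0+\int_0^tP_{t-s}(f(\phi,\sigma)+u)(s)\,ds\nonumber\\
&\qquad+\chi\int_0^t\!\!\iO\nabla_yG(\cdot,y,t-s)\cdot(\sigma\nabla\phi)(y,s)\,dy\,ds.\label{T2}
\end{align}
By the $L^2$ theory of the linear heat equation, the solutions to the state system are exactly the fixed points of $\cT(\cdot,u)$ in $\mathcal O$, completed by \eqref{mu}. From \eqref{G1} and H\"older's inequality we get
\begin{equation}\label{Pu}
\Bigl\|\int_{t'}^tP_{t-s}u(s)\,ds\Bigr\|_\infty\le C(t-t')^{1-\frac{d+2}{2\nu}}\|u\|_{L^\nu(\Omega\times(t',t))}\quad\text{if }0<t-t'\le1.
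\end{equation}
If $\|\zz_i\|_\cX\le K$ and $\|\phi_i\|_\infty\le1-\delta$ for $i=1,2$, then \eqref{G1} also yields
\begin{equation}\label{Volt}
|\cT(\zz_1,u_1)(t)-\cT(\zz_2,u_2)(t)|_*\le C\int_0^t\frac{|(\zz_1-\zz_2)(s)|_*}{(t-s)^{1/2}}\,ds+C\|u_1-u_2\|_\nu,
\end{equation}
where $C$ depends on $K$, $\delta$ and an upper bound for $T$.

\begin{lemma}\label{Local}
There is $t_*\in(0,1]$ such that a solution exists on $[0,\min\{t_*,T\}]$. The time $t_*$ and bounds for $|\zz(t)|_*$ and $(1-\|\phi(t)\|_\infty)^{-1}$ on this interval depend only on the structure, $\Omega$, $\nu$, $M$, and upper bounds for these two quantities at $t=0$. Moreover, every solution satisfies $\sigma\ge0$.
\end{lemma}

\begin{proof}
By \eqref{G3}, the pair $(P_{t/\tau}\phi_0,P_t\sigma_0)$ belongs to $\cX$. The closed ball around it of radius $(1-\|\phi_0\|_\infty)/2$ lies in $\mathcal O$. On this ball, $\cT(\zz,u)(t)$ differs from the center by at most $C(t^{1/2}+Mt^{1-(d+2)/(2\nu)})$ for $t\le1$. In view of \eqref{Volt}, $\cT(\cdot,u)$ is a contraction of the ball into itself on a short time interval.

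For the last claim, test \eqref{weak} by $-\sigma^-$. We have $u\ge0$, $\nabla\phi$ is bounded, and $f(\phi,\sigma)\ge-C\sigma^-$ where $\sigma<0$. Hence $\frac d{dt}\|\sigma^-\|^2\le C\|\sigma^-\|^2$, so that $\sigma^-=0$.
\end{proof}

\subsection{A priori estimates}\label{APRIORI}

We may assume $T>t_*$. We consider a solution on an interval $[0,T']$, with $t_*\le T'\le T$, that extends the local one. Taking $v=1$ in \eqref{weak} gives
\begin{equation}\label{mass}
\frac d{dt}\iO\sigma=\iO(f(\phi,\sigma)+u).
\end{equation}
By \eqref{hp3} and Gronwall's lemma, $\|\sigma(t)\|_1\le L$ with $L$ independent of $T'$ and $u$. In the two special cases of Theorem~\ref{Main}(a), \eqref{mass} gives a bound that is also independent of $T$. From now on, $L$ is any bound for the mass. Since $\phi_\Omega'+m\phi_\Omega=(\gamma(\phi,\sigma))_\Omega$, we also have
\begin{equation}\label{mean}
|\phi_\Omega(t)|\le1-\delta_1:=\max\{\|\phi_0\|_\infty,\ m^{-1}\sup|\gamma|\}<1.
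\end{equation}

The function $\dive(\sigma\nabla\phi)=\nabla\sigma\cdot\nabla\phi+\sigma\Delta\phi$ is square integrable, and so is $u$. Therefore, $\sigma\in H^1(s,T';H)\cap L^2(s,T';W)$ for every $s>0$. Together with \eqref{reg1}--\eqref{reg2}, this justifies all the computations below. For $\ell>0$ we set
\[
w:=\sigma e^{-\chi\phi},\qquad z:=\sqrt{w+\ell},\qquad\Lambda:=\ln(1+w/\ell),\qquad\Phi:=e^{\chi\phi}(z^2\Lambda-w)\ge0 .
\]
As $|\phi|\le1$, the functions $w$ and $\sigma$ are comparable. Direct computation shows that
\begin{align}
&\nabla\sigma-\chi\sigma\nabla\phi=e^{\chi\phi}\nabla w,\qquad\dt\Phi=\Lambda\,\dt\sigma+\chi(\ell e^{\chi\phi}\Lambda-\sigma)\dt\phi,\label{id}\\
&\ell\Lambda^2\le w,\qquad\Phi\le cz^2\Lambda,\qquad z^2(1+\Lambda)\le c(\Phi+\ell),\label{elem}
\end{align}
where $c$ is independent of $\ell$ by homogeneity.

\begin{lemma}\label{Energy}
For $0\le t\le T'$ we have $\|\nabla\phi(t)\|^2+\int_{(t-1)^+}^t\|\mu\|^2\le c$.
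\end{lemma}

\begin{proof}
We first estimate $\mu$ by a standard device (cf.\ \cite{MZ}). Choosing $k=\phi_\Omega+\delta_1\operatorname{sign}F'(\phi)$ in \eqref{conv} gives $\delta_1|F'(\phi)|\le C_F+F'(\phi)(\phi-\phi_\Omega)$. We test \eqref{e2} by $\phi-\phi_\Omega$ and use Poincar\'e's inequality and the mass bound. This controls $\|\nabla\phi\|^2+\|F'(\phi)\|_1$. Integrating \eqref{e2} over $\Omega$ then controls $\mu_\Omega$, and we obtain
\begin{equation}\label{mubound}
\|\nabla\phi\|^2+\|\mu\|\le c(1+\|\nabla\mu\|+\|\dt\phi\|).
\end{equation}
Now let $\ell=1$ and $E:=\iO(\frac12|\nabla\phi|^2+F(\phi)-\min F+\Phi)$. We test \eqref{e1}, \eqref{e2} and \eqref{weak} by $\mu$, $\dt\phi$ and $\Lambda$. By \eqref{id}, the terms $\chi\sigma\dt\phi$ cancel, and
\[
E'+\tau\|\dt\phi\|^2+\|\nabla\mu\|^2+4\iO e^{\chi\phi}|\nabla z|^2=\iO\bigl(S\mu+(f+u)\Lambda+\chi e^{\chi\phi}\Lambda\,\dt\phi\bigr).
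\]
The mass bound gives $\|\Lambda\|+\|z\|\le c$. Hence, by the Gagliardo--Nirenberg inequality,
\[
\iO z^2\Lambda\le c\iO z^{2+2/d}\le c\|z\|_V\|z\|^{1+2/d}\le c(1+\|\nabla z\|).
\]
Thus both $E$ and the right-hand side of the energy identity are bounded above by $c(1+\|u\|+\|\nabla\mu\|+\|\dt\phi\|+\|\nabla z\|)$. Young's inequality yields
\[
E'+E+\frac\tau2\|\dt\phi\|^2+\frac12\|\nabla\mu\|^2\le c(1+\|u\|).
\]
By \eqref{hp5}, it follows that $E\le c$. Integrating over $((t-1)^+,t)$ and using \eqref{mubound} completes the proof.
\end{proof}

\step{Scale-invariant quantities}
Fix $x_0\in\overline\Omega$ and $t_0\in[t_*,T']$. No constant below depends on this point. For $\rho>0$ with $\rho^2\le t_*/2$, we set
\begin{align*}
X(\rho)&:=\rho+\rho^{-d}\int_{t_0-\rho^2}^{t_0}\iO\bigl(\sigma+|\nabla\phi|^2+\rho\mu^2\bigr)e^{-|x-x_0|/\rho},\\
Y(\rho)&:=\rho^{-d}\int_{t_0-\rho^2/2}^{t_0}\iO\bigl(|\nabla\phi|^2+\sigma(1-\phi)\bigr)e^{-4|x-x_0|/\rho}.
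\end{align*}
The definitions and Lemma~\ref{Energy} imply that
\begin{equation}\label{triv}
Y(\rho)\le2X(\rho),\qquad\rho\le X(\rho)\le c\rho^{-d},\qquad X(\theta\rho)\le\theta^{-d}X(\rho)\quad\text{for }0<\theta\le1.
\end{equation}
Our aim is to show that $X(\rho)$ decays like a power of $\rho$.

Until the end of the proof of Lemma~\ref{Three}, we fix $\rho$ and write $X=X(\rho)$ and $Y=Y(\rho)$. We work on $D\times(-1,0)$, where $D:=(\Omega-x_0)/\rho$, and use the symbols $\phi,\sigma,\mu$ for the functions $\phi,\rho^2\sigma,\rho^2\mu$ evaluated at $(x_0+\rho x,t_0+\rho^2t)$. The functions $w,z,\Lambda,\Phi$ are formed from these new variables, while $S$ and $u$ are the original functions evaluated at the same point. With homogeneous Neumann conditions on $\partial D$, we have
\begin{align}
&-\Delta\mu=\rho^4S-\rho^2\dt\phi,\label{s1}\\
&\tau\dt\phi-\Delta\phi+\rho^2F'(\phi)=\chi\sigma+\mu,\label{s2}\\
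&\dt\sigma-\dive(e^{\chi\phi}\nabla w)\le C_f\rho^2\sigma+g,\qquad g:=\rho^4(C_f+u).\label{s3}
\end{align}
Put $\omega(x):=e^{-|x|}$ and $\omega_\theta(x):=e^{-|x|/\theta}$. Then
\begin{equation}\label{Xs}
X(\theta\rho)=\theta\rho+\theta^{-d}\int_{-\theta^2}^0\iD\bigl(\sigma+|\nabla\phi|^2+\theta\rho^{-1}\mu^2\bigr)\omega_\theta\qquad\text{for }0<\theta\le1.
\end{equation}
The norm of $\rho^4u$ in $L^\nu(D\times(-1,0))$ is at most $\rho^{4-(d+2)/\nu}M\le\rho^2M$, and $\nu>2$. Consequently,
\begin{equation}\label{small}
\int_{-1}^0\iD g^2\omega\le c\rho^4,\qquad\int_{-1}^0\iD\mu^2\omega\le\rho X.
\end{equation}
We call $\ell$ {\em admissible} if $\rho^2\le\ell\le\min\{1,X\}$, and we set
\[
\eps:=\frac1{d+3}\le\frac15,\qquad N:=X\,(X/\ell)^{2\eps}\ge X .
\]
The constants $c$ are independent of $\rho$, $\ell$ and $\theta$.

\begin{lemma}\label{LocEn}
For every admissible $\ell$,
\[
\sup_{-3/4\le t\le0}\iD\bigl(|\nabla\phi|^2+z^2(1+\Lambda)\bigr)\omega^2+\int_{-3/4}^0\iD\bigl(|\dt\phi|^2+|\nabla z|^2\bigr)\omega^2\le cN.
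\]
\end{lemma}

\begin{proof}
Let $\eta(t):=\min\{1,4(t+1)\}$, $\zeta:=\eta\omega$, and $\mathcal E:=\frac12|\nabla\phi|^2+\rho^2(F(\phi)-\min F)+\Phi$. We test \eqref{s2} by $\zeta^2\dt\phi$ and \eqref{s3} by $\zeta^2\Lambda\ge0$. By \eqref{id},
\begin{align*}
&\frac d{dt}\iD\mathcal E\zeta^2+\iD\bigl(\tau|\dt\phi|^2+4e^{\chi\phi}|\nabla z|^2\bigr)\zeta^2\\
&\quad\le\iD\mathcal E\,\dt(\zeta^2)-\iD\bigl(\dt\phi\,\nabla\phi+2e^{\chi\phi}\Lambda z\nabla z\bigr)\cdot\nabla(\zeta^2)\\
&\qquad+\iD\bigl((\mu+\chi\ell e^{\chi\phi}\Lambda)\dt\phi+(C_f\rho^2\sigma+g)\Lambda\bigr)\zeta^2.
\end{align*}
Here $0\le\dt(\zeta^2)\le8\eta\omega^2$ and $|\nabla(\zeta^2)|\le2\zeta^2$. Moreover, \eqref{elem} gives $\ell^2\Lambda^2\le w$ and $g\Lambda\le g^2/\ell+w$. Consider the finite quantity
\[
A:=\sup_{-1\le t\le0}\iD\mathcal E\zeta^2+\int_{-1}^0\iD\bigl(|\dt\phi|^2+|\nabla z|^2\bigr)\zeta^2.
\]
Using Young's inequality, \eqref{small} and $\rho^4/\ell\le\rho^2\le X$, we obtain
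\begin{equation}\label{AI}
A\le cX+cI,\qquad\text{where}\quad I:=\int_{-1}^0\iD z^2(1+\Lambda)^2\eta\omega^2.
\end{equation}

Since $\rho\le1$, the domains $D$ satisfy the cone condition with a fixed cone. Hence the embedding $H^1(D)\subset L^{2(d+1)/(d-1)}(D)$ holds with a constant independent of $\rho$ and $x_0$ \cite[Thm.~4.12]{AF}. With $p:=2+4/(d+1)$, H\"older's inequality then gives $\iD|v|^p\le c\|v\|_{H^1(D)}^2\|v\|_{L^2(D)}^{p-2}$. We apply this to $v=z\zeta$. By \eqref{elem} and $\ell\le X$, we find that
\[
\|z\zeta\|_{L^p(D\times(-1,0))}^2\le c(A+X),\qquad\int_{-1}^0\iD z^2\omega\le cX.
\]
Now $(1+\Lambda)^2\le c(z^2/\ell)^\eps$ and $1/p=1/2-\eps$. Therefore,
\begin{align*}
I&\le c\ell^{-\eps}\int_{-1}^0\iD(z\zeta)\,z^{1+2\eps}\omega\le c\ell^{-\eps}(A+X)^{1/2}\Bigl(\int_{-1}^0\iD z^2\omega\Bigr)^{1/2+\eps}\\
&\le c(A+X)^{1/2}N^{1/2}.
\end{align*}
Inserting this in \eqref{AI} gives $A\le cN$, and \eqref{elem} concludes the proof.
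\end{proof}

In the scaled variables, $P_s$ and $G$ denote the Neumann semigroup and kernel of $D$. The estimates \eqref{G1}--\eqref{G3} are scale invariant, so they hold on $D$ for $s\le t_1:=1+1/\tau$ with the constant of $\Omega$. From \eqref{G1} and $\omega(y)\le\omega(x)e^{|x-y|}$ we infer that $P_s(\omega^2)\le c\omega^2$ for $0<s\le1$, and that
\begin{equation}\label{Gw}
(G+|\nabla_xG|+|\Delta_xG|)(x,y,s)\le c_{s_0}\,\omega(x)^a\omega(y)^{-a}\quad\text{for }0<s_0\le s\le t_1,\ |a|\le4.
\end{equation}
Let $0<\theta\le1/8$. Then $\omega_\theta\le\omega^4$ and $\iD\omega_\theta\omega^{-4}\le c\theta^d$. It follows that
\begin{align}
&P_s\omega_\theta\le c\omega^2\quad\text{for }0<s\le1,\qquad P_s\omega_\theta\le c\theta^d\omega\quad\text{for }\tfrac14\le s\le1,\label{w1}\\
&P_s\omega_\theta+|\nabla P_s\omega_\theta|+|\Delta P_s\omega_\theta|\le c_\theta\,\omega^4\quad\text{for }\theta^2\le s\le1.\label{w2}
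\end{align}
In addition, Jensen's inequality and \eqref{G1} yield
\begin{equation}\label{w3}
P_{\theta^2}\omega_\theta(x)\ge\omega_\theta(x)\exp\Bigl(-\frac1\theta\iD|x-y|\,G(x,y,\theta^2)\,dy\Bigr)\ge c^{-1}\omega_\theta(x).
\end{equation}

The next lemma says that $X$ decays if $\phi$ is close to a slowly varying function.

\begin{lemma}\label{Step}
Let $0<\theta\le1/8$ and let $\ell$ be admissible. Let $h$ satisfy $|h|\le1$ and $|\nabla h|^2\le\Gamma\omega^{-2}$ in $D\times(-1/2,0)$ for a constant $\Gamma\ge0$, and put $Z:=\int_{-1/2}^0\iD z^2|\phi-h|\,\omega^4$. Then
\[
X(\theta\rho)\le c\theta(X+\Gamma)+c_\theta\Bigl(\rho X+\Gamma^{1/2}X+(ZN)^{1/2}+\int_{-1/2}^0\iD|\nabla(\phi-h)|^2\omega^4\Bigr).
\]
\end{lemma}

\begin{proof}
We estimate the terms of \eqref{Xs} one by one. First, $\theta\rho\le\theta X$, and
\[
\theta^{-d}\int_{-\theta^2}^0\iD|\nabla\phi|^2\omega_\theta\le c\theta^2\Gamma+2\theta^{-d}\int_{-1/2}^0\iD|\nabla(\phi-h)|^2\omega^4.
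\]

Next, we treat $\mu$. Let $b$ be the right-hand side of \eqref{s1}. At almost every fixed time we have $\mu=P_1\mu+\int_0^1P_sb\,ds$, whence $\mu^2\le2P_1(\mu^2)+2\int_0^1P_s(b^2)\,ds$. By the symmetry of $P_s$ and \eqref{w1},
\[
\iD\mu^2\omega_\theta\le c\theta^d\iD\mu^2\omega+c\iD b^2\omega^2 .
\]
Thus, \eqref{small} and Lemma~\ref{LocEn} give
\[
\theta^{1-d}\rho^{-1}\int_{-\theta^2}^0\iD\mu^2\omega_\theta\le c\theta X+c_\theta\rho^3N\le c\theta X+c_\theta\rho X.
\]
In the last step we used $X/\ell\le c\rho^{-d-2}$, which follows from \eqref{triv}, and $2\eps(d+2)<2$.

Finally, we treat $\sigma$ by duality. Fix $t\in(-\theta^2,0)$ and let $\psi(s):=P_{t+\theta^2-s}\omega_\theta$ for $s\in[-1/2,t]$. Then $\psi\ge0$, $\partial_s\psi=-\Delta\psi$ and $\dn\psi=0$. By \eqref{s3},
\begin{align*}
\frac d{ds}\iD\sigma\psi&\le-\iD e^{\chi\phi}\dive(w\nabla\psi)+\iD(C_f\rho^2\sigma+g)\psi\\
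&=\iD(e^{\chi h}-e^{\chi\phi})\dive(w\nabla\psi)+\chi\iD e^{\chi h}w\nabla h\cdot\nabla\psi+\iD(C_f\rho^2\sigma+g)\psi.
\end{align*}
We bound the three terms in $L^1(-1/2,t)$ by means of \eqref{w2}. We have $|\dive(w\nabla\psi)|\le c_\theta(z^2+z|\nabla z|)\omega^4$, $|\phi-h|\le2$ and $Z\le cX\le cN$. So the first term is bounded by $c_\theta(ZN)^{1/2}$, owing to the Schwarz inequality and Lemma~\ref{LocEn}. The second is bounded by $c_\theta\Gamma^{1/2}X$. The third is bounded by $c_\theta(\rho^2X+\rho^2)\le c_\theta\rho X$, by \eqref{small}.

We now integrate over $(s',t)$ and average over $s'\in(-1/2,-1/4)$. For such $s'$, \eqref{w1} gives $\psi(s')\le c\theta^d\omega$. Using \eqref{w3} at time $t$, we arrive at
\[
\iD\sigma(t)\omega_\theta\le c\theta^dX+c_\theta\bigl((ZN)^{1/2}+\Gamma^{1/2}X+\rho X\bigr).
\]
It remains to multiply by $\theta^{-d}$ and integrate over $t\in(-\theta^2,0)$.
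\end{proof}

\begin{lemma}\label{Three}
There are constants $\theta,\rho_0,\lambda,X_*\in(0,1)$ and $X^*\ge1$, with the same dependences as $c$ and with $\rho_0^2\le t_*/2$, such that the following holds. If $\rho\le\rho_0$, then $X(\theta\rho)\le\frac12X(\rho)$ in each of the cases
\[
{\rm(i)}\ X(\rho)\ge X^*;\qquad{\rm(ii)}\ X(\rho)\le X_*;\qquad{\rm(iii)}\ X(\rho)\le X^*\ \text{and}\ Y(\rho)\le\lambda X(\rho).
\]
\end{lemma}

\begin{proof}
{\em Comparison with the pure phase.} Take $h\equiv1$ and $\Gamma=0$ in Lemma~\ref{Step}. Then $Z\le c(Y+\ell)$, and the gradient term is at most $Y\le(2YN)^{1/2}$. Hence, for every admissible $\ell$,
\begin{equation}\label{I}
X(\theta\rho)\le\Bigl\{c\theta+c_\theta\rho+c_\theta\Bigl(\frac{Y+\ell}X\Bigr)^{1/2}\Bigl(\frac X\ell\Bigr)^\eps\Bigr\}X.
\end{equation}
To bound $Y$, note that $v:=1-\phi\in[0,2]$ solves $\tau\dt v-\Delta v+\chi\sigma=\rho^2F'(\phi)-\mu$, and that $F'(\phi)v\le C_F$ by \eqref{conv}. Testing by $v\zeta^2$, with $\zeta$ as in Lemma~\ref{LocEn}, gives
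\[
\frac\tau2\frac d{dt}\iD v^2\zeta^2+\iD\Bigl(\frac12|\nabla v|^2+\chi\sigma v\Bigr)\zeta^2\le c\iD(1+|\mu|)\omega^2.
\]
By \eqref{small}, it follows that
\begin{equation}\label{Ybound}
Y\le c(1+X^{1/2}).
\end{equation}

{\em Comparison with a caloric function.} Suppose that $X\le1/2$, and take $\ell=X$, so that $N=X$. Let $h(t):=P_{(t+3/4)/\tau}\,\phi(-3/4)$ for $t\in[-3/4,0]$. Then $|h|\le1$. By \eqref{G3}, \eqref{Gw} with $a=-2$, and Lemma~\ref{LocEn},
\[
|\nabla h(t)|^2\le c\,\omega^{-2}\iD|\nabla\phi(-3/4)|^2\omega^2\le cX\omega^{-2}\qquad\text{for }t\ge-1/2.
\]
So we may take $\Gamma=cX$. The difference $\xi:=\phi-h$ vanishes at $t=-3/4$ and solves $\tau\dt\xi-\Delta\xi=\chi\sigma+\mu-\rho^2F'(\phi)$. Again by \eqref{conv}, $-F'(\phi)\xi\le C_F$. We test by $\xi\omega^4$ and use Young's inequality, \eqref{small} and Gronwall's lemma, to get
\begin{equation}\label{xi}
\int_{-3/4}^0\iD\bigl(\xi^2+|\nabla\xi|^2\bigr)\omega^4\le c(Z'+\rho X),\qquad Z':=\int_{-3/4}^0\iD z^2|\xi|\,\omega^4\ge Z.
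\end{equation}
Since $|\xi|\le2$, we have $Z'\le cX$, and hence $\int_{-3/4}^0\iD|\xi|\omega^4\le cX^{1/2}$. This improves the bound for $Z'$. Where $w\le X^{3/4}$, we have $z^2\le2X^{3/4}$. Elsewhere, $\Lambda\ge\frac14|\ln X|$. By Lemma~\ref{LocEn},
\[
Z'\le cX^{5/4}+\frac8{|\ln X|}\int_{-3/4}^0\iD z^2\Lambda\,\omega^2\le\frac{cX}{|\ln X|}.
\]
Lemma~\ref{Step} and \eqref{xi} now give
\begin{equation}\label{II}
X(\theta\rho)\le\bigl\{c\theta+c_\theta\rho+c_\theta|\ln X|^{-1/2}\bigr\}X\qquad\text{if }X\le1/2.
\end{equation}

{\em Choice of the constants.} Fix $\theta\le1/8$ such that $c\theta\le1/6$ in \eqref{I} and \eqref{II}. We make the third term in the braces at most $1/6$ in each case.

In case (i), use \eqref{I} with $\ell=1$. By \eqref{Ybound}, the third term is at most $c_\theta X^{\eps-1/4}$. As $\eps<1/4$, a large $X^*$ suffices. In case (ii), use \eqref{II} and take $X_*\le1/2$ small. In case (iii), use \eqref{I} with $\ell=\lambda X$, which is admissible if $\rho\le\lambda\le1/X^*$. The third term is at most $c_\theta\lambda^{1/2-\eps}$, so a small $\lambda<1/X^*$ suffices. Lastly, choose $\rho_0\le\lambda$ with $\rho_0^2\le t_*/2$ and $c_\theta\rho_0\le1/6$.
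\end{proof}

We return to the original variables. The constants of Lemma~\ref{Three} are now fixed, and we put $\rho_j:=\theta^j\rho_0$, $X_j:=X(\rho_j)$ and $Y_j:=Y(\rho_j)$.

\begin{proposition}\label{Decay}
We have $X_j\le c\,2^{-j}$ for every $j\ge0$, uniformly in $x_0\in\overline\Omega$ and $t_0\in[t_*,T']$.
\end{proposition}

\begin{proof}
Case (i) of Lemma~\ref{Three} and \eqref{triv} give, by induction,
\begin{equation}\label{Xb}
X_j\le\max\{X_0,\theta^{-d}X^*\}\le c.
\end{equation}
Let $\Psi(x,t):=G(x,x_0,(t_0-t)/\tau)$, so that $\tau\dt\Psi=-\Delta\Psi$. We test \eqref{e2} by $-(1-\phi)\Psi$ and use \eqref{conv}. For $t<t_0$, this yields
\begin{equation}\label{mono}
\frac\tau2\frac d{dt}\iO(1-\phi)^2\Psi+\iO\bigl(|\nabla\phi|^2+\chi\sigma(1-\phi)\bigr)\Psi\le C_F+2\iO|\mu|\Psi.
\end{equation}
For $t\in I_j:=(t_0-\rho_j^2,t_0-\rho_{j+1}^2)$, \eqref{G1} gives $\Psi\le c\rho_j^{-d}e^{-|x-x_0|/\rho_j}$. By the Schwarz inequality, $\int_{I_j}\iO|\mu|\Psi\le c(\rho_jX_j)^{1/2}$, which is summable in $j$ by \eqref{Xb}. Since $0\le\iO(1-\phi)^2\Psi\le4$, we deduce from \eqref{mono} that
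\begin{equation}\label{Dint}
\int_{t_0-\rho_0^2}^{t_0}\mathcal D(t)\,dt\le c,\qquad\text{where}\quad\mathcal D:=\iO\bigl(|\nabla\phi|^2+\sigma(1-\phi)\bigr)\Psi.
\end{equation}

Let $n\ge1$ be an integer, and split the domain of integration of $Y_j$ into three parts. The part where $|x-x_0|>n\rho_j$ contributes at most $2e^{-3n}X_j$. The part where $t>t_0-\rho_{j+n}^2$ contributes at most $c\theta^{2n}X_j$. This follows from the supremum bound of Lemma~\ref{LocEn} with $\ell=\min\{1,X_j\}$, for which $N\le cX_j$ by \eqref{Xb}. On the remaining part, $\Psi\ge c_n^{-1}\rho_j^{-d}$ by \eqref{G2}. Fixing $n$ large, we obtain
\[
Y_j\le\frac\lambda2X_j+a_j,\qquad\text{where}\quad a_j:=c_n\int_{t_0-\rho_j^2}^{t_0-\rho_{j+n}^2}\mathcal D(t)\,dt.
\]
Almost every $t$ lies in at most $n$ of these intervals. Hence $\sum_ja_j\le c$ by \eqref{Dint}.

If none of the cases of Lemma~\ref{Three} applies to $\rho_j$, then $X_j>X_*$ and $Y_j>\lambda X_j$, so that $a_j>\lambda X_*/2$. The number $J$ of such indices is therefore at most $c$. For them we use $X_{j+1}\le\theta^{-d}X_j$, and for all the others $X_{j+1}\le X_j/2$. Thus $X_j\le(2\theta^{-d})^J2^{-j}X_0\le c\,2^{-j}$.
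\end{proof}

\subsection{Global existence and separation}\label{GLOBAL}

\step{Boundedness of the nutrient}
Let $K$ be the $L^\infty$ norm of $\sigma$ on $\Omega\times(0,T')$, which is finite. For $t\in I_j$, \eqref{G1} gives $|\nabla_yG(x_0,y,t_0-t)|\le c\rho_j^{-d-1}e^{-|y-x_0|/\rho_j}$. By the Schwarz inequality and Proposition~\ref{Decay},
\[
\int_{I_j}\iO|\nabla_yG(x_0,y,t_0-t)|\,|\nabla\phi(y,t)|\,dy\,dt\le cX_j^{1/2}\le c\,2^{-j/2}.
\]
We use the representation \eqref{T2} starting from the time $t_0-\rho_k^2$, and sum over $j\ge k$. With the mass bound, \eqref{hp3} and \eqref{Pu}, we get
\[
\sigma(x_0,t_0)\le c\rho_k^{-d}L+C_f\rho_k^2(1+K)+cM+c\,2^{-k/2}K
\]
for $t_0\in[t_*,T']$ and a.e.\ $x_0\in\Omega$. Fix $k$ such that $C_f\rho_k^2+c\,2^{-k/2}\le1/2$. Since Lemma~\ref{Local} covers $[0,t_*]$, we obtain $K\le c+K/2$. Therefore,
\begin{equation}\label{sig}
0\le\sigma\le c .
\end{equation}

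\step{Separation}
Comparison arguments are customary for viscous Cahn--Hilliard equations once $\mu$ is bounded (cf.\ \cite{MZ}). Such a bound is not yet available, and we use \eqref{Rlow} in its place. The function $\beta(s):=F'(s)+2c_0s$ is an increasing bijection of $(-1,1)$ onto $\erre$. By \eqref{mu}, \eqref{B} and \eqref{sig},
\begin{equation}\label{beta}
\tau\dt\phi-\Delta\phi+\beta(\phi)=R\beta(\phi)+b\qquad\text{with }|b|\le c.
\end{equation}
Put $s_1:=1-\delta_1/2$, and let $\Theta<\infty$ be the larger of $\beta(s_1)$ and the essential supremum of $\beta(\phi)$ on $\Omega\times(0,T')$. By \eqref{mean},
\[
\delta_1|\Omega|\le\iO(1-\phi(t))\le2\,|\{\phi(t)\le s_1\}|+\frac{\delta_1}2|\Omega|,
\]
so the set $\{\phi(t)\le s_1\}$ has measure at least $\delta_1|\Omega|/4$. We apply \eqref{Rlow} to $\Theta-\beta(\phi)\ge0$. With $\kappa:=\min\{1/2,\delta_1|\Omega|/(4C_R)\}$, this gives
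\[
R\beta(\phi)=\Theta-R(\Theta-\beta(\phi))\le\Theta-\kappa(\Theta-\beta(s_1)).
\]
Hence the right-hand side of \eqref{beta} is at most $(1-\kappa)\Theta+C_1$, with a constant $C_1\le c$. Define $s_2\in(-1,1)$ by
\[
\beta(s_2)=\max\{\beta(\|\phi_0\|_\infty),\ (1-\kappa)\Theta+C_1\}.
\]
Testing \eqref{beta} by $(\phi-s_2)^+$ shows that $\phi\le s_2$. Thus $\Theta\le\max\{\beta(s_1),\beta(s_2)\}$, which implies
\[
\Theta\le\max\{\beta(s_1),\ \beta(\|\phi_0\|_\infty),\ C_1/\kappa\}.
\]
The same argument applies to $-\phi$ and $s\mapsto-\beta(-s)$. We conclude that $|\beta(\phi)|\le c$, that is, $|\phi|\le1-\delta_0$.

\step{Conclusion of the existence proof}
Now \eqref{mu} and \eqref{B} give $|\mu|+|B|\le c$. For $t\ge t_*$, we use \eqref{T1} starting from the time $t-t_*$, together with the bound $\|\nabla P_sv\|_\infty\le cs^{-1/2}\|v\|_\infty$ implied by \eqref{G1}. This yields $\|\nabla\phi(t)\|_\infty\le c$. So \eqref{stab} holds on $[0,T']$ with constants independent of $T'$. Lemma~\ref{Local}, applied at time $T'$, extends the solution by a step that is independent of $T'$, and we reach $T$ in finitely many steps. The final time has entered the constants only through $L$, which proves part (a).

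Under the assumptions of part (b), maximal $L^2$ regularity in \eqref{e3} holds up to $t=0$ and gives the stated regularity of $\sigma$. By \eqref{mu}, \eqref{B} and \eqref{stab}, it follows that $B\in\HT H\cap\LT\infty V$. Moreover, $\phi_0\in W$ and $\Delta\phi_0+B(0)\in V$. The linear theory, applied to the time derivative of \eqref{B}, yields $\dt\phi\in\LT\infty V\cap\LT2W$. Elliptic regularity in \eqref{B} and \eqref{e1} then gives $\phi\in\LT\infty{H^3(\Omega)}$ and $\mu\in\LT\infty W$.

\begin{remark}\label{Sharp}
Theorem~\ref{Main} fails for $\nu=(d+2)/2$. Let $(x_0,t_0)\in Q$ and $\varrho:=(|x-x_0|^2+|t-t_0|)^{1/2}$. Put $u:=\varrho^{-2}|\ln\varrho|^{-1}$ where $\varrho<1/2$, and $u:=0$ elsewhere. Then $u\in L^{(d+2)/2}(Q)$. The potential $\int_0^tP_{t-s}u(s)\,ds$ is lower semicontinuous. By \eqref{G2} it is infinite at $(x_0,t_0)$, because $1/(\varrho|\ln\varrho|)$ is not integrable at $\varrho=0$. Hence it is essentially unbounded. If a solution existed, then $\sigma$ and all the other terms of \eqref{T2} would be bounded, a contradiction.
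\end{remark}

\subsection{Uniqueness and continuous dependence}

For $k>0$, consider the equivalent norm $\sup_te^{-kt}|\zz(t)|_*$ on $\cX$. In this norm, the integral term of \eqref{Volt} is at most $C(\pi/k)^{1/2}$ times the norm of $\zz_1-\zz_2$. Taking $k$ large, we see that any two solutions satisfy $\|\zz_1-\zz_2\|_\cX\le C\|u_1-u_2\|_\nu$. This proves uniqueness, for controls of either sign, and completes the proof of Theorem~\ref{Main}. Under \eqref{hp5} the constant is uniform by \eqref{stab}, and \eqref{cd1} follows with the help of \eqref{mu}.

To prove \eqref{cd2}, let $\phi,\mu,\sigma,B,u$ denote the differences. By \eqref{mu}, \eqref{B} and \eqref{stab}, we have $\|\mu\|+\|B\|\le c(\|\phi\|+\|\sigma\|)$. Furthermore,
\[
\|\sigma_1\nabla\phi_1-\sigma_2\nabla\phi_2\|+\|f(\phi_1,\sigma_1)-f(\phi_2,\sigma_2)\|\le c(\|\phi\|_V+\|\sigma\|).
\]
We test the differences of \eqref{B} and \eqref{weak} by $\phi+\dt\phi$ and $\sigma$, respectively. Young's inequality gives
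\[
\frac d{dt}\bigl(\tau\|\phi\|^2+\|\nabla\phi\|^2+\|\sigma\|^2\bigr)+\tau\|\dt\phi\|^2+\|\nabla\sigma\|^2\le c\bigl(\|\phi\|_V^2+\|\sigma\|^2+\|u\|^2\bigr).
\]
We apply Gronwall's lemma. Then \eqref{B}, \eqref{e1} and \eqref{weak} control $\Delta\phi$ and $\Delta\mu$ in $L^2(Q)$ and $\dt\sigma$ in $\LT2{V^*}$. Elliptic regularity yields \eqref{cd2}, and Theorem~\ref{Contdep} is proved.

\section{The control problem}\label{CONTROL}

Throughout this section, $d\ge2$ is arbitrary, and \eqref{hp1}--\eqref{hp4} and \eqref{hp6}--\eqref{hp7} are assumed.

\subsection{Existence of an optimal strategy}

\begin{theorem}
Problem \eqref{CP} has a solution $u^*\in\Uad$.
\end{theorem}

\begin{proof}
Let $\{u_n\}$ be a minimizing sequence with states $(\phi_n,\mu_n,\sigma_n)$. By Theorems~\ref{Main} and~\ref{Contdep}, the states satisfy \eqref{stab} uniformly and are bounded in the spaces appearing in \eqref{cd2}. Along a subsequence, $u_n\to u^*$ weakly in $L^2(Q)$, with $u^*\in\Uad$ by \eqref{hp7}, and the states converge weakly star to a triplet $(\phi^*,\mu^*,\sigma^*)$ that satisfies \eqref{stab}.

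By the Aubin--Lions lemma, we may assume that $\phi_n$ and $\sigma_n$ converge strongly in $L^2(Q)$ and a.e. Owing to \eqref{stab}, the terms involving $F'$, $\gamma$ and $f$ converge in $L^2(Q)$, and $\sigma_n\nabla\phi_n\to\sigma^*\nabla\phi^*$ weakly in $L^2(Q)$. Hence the limit is the state associated with $u^*$. The final values $\phi_n(T)$ and $\sigma_n(T)$ converge weakly in $H$, and the weak lower semicontinuity of $\mathcal J$ shows that $u^*$ is optimal.
\end{proof}

\subsection{The control-to-state mapping}

Let $\cU_0$ be the set of all $u\in\cU$, of either sign, for which the state system has a solution on $[0,T]$. Define $\mathcal S:\cU_0\to\cX$ by $\mathcal S(u):=(\phi,\sigma)$. By Theorem~\ref{Main}, $\cU_0$ contains every nonnegative $u\in\cU$. The linearized system at $u\in\cU_0$ in the direction $h\in\cU$ reads
\begin{align}
&\dt\psi-\Delta\eta+m\psi=\gamma_\phi\psi+\gamma_\sigma\zeta,\label{l1}\\
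&\tau\dt\psi-\Delta\psi+F''(\phi)\psi-\chi\zeta=\eta,\label{l2}\\
&\langle\dt\zeta,v\rangle+\iO\bigl(\nabla\zeta-\chi\zeta\nabla\phi-\chi\sigma\nabla\psi\bigr)\cdot\nabla v=\iO(f_\phi\psi+f_\sigma\zeta+h)v\label{l3}
\end{align}
for every $v\in V$, with $\psi(0)=\zeta(0)=0$. The partial derivatives of $\gamma$ and $f$ are evaluated at $(\phi,\sigma)$.

\begin{theorem}\label{Frechet}
The set $\cU_0$ is open in $\cU$, and $\mathcal S:\cU_0\to\cX$ is continuously Fr\'echet differentiable. The pair $(\psi,\zeta)=D\mathcal S(u)h$ satisfies
\[
\psi\in\HT H\cap\LT2W,\qquad\zeta\in\HT{V^*}\cap\LT2V,
\]
and solves the linearized system together with some $\eta\in\LT2W$.
\end{theorem}

\begin{proof}
The map $\cT:\mathcal O\times\cU\to\cX$ is built from bounded linear operators, the product $\sigma\nabla\phi$, and superposition operators in $L^\infty(Q)$ generated by $C^1$ functions. Hence it is of class $C^1$. Let $u\in\cU_0$ and $\zz=\mathcal S(u)$. By \eqref{Volt}, the operator $D_\zz\cT(\zz,u)$ has norm less than one with respect to $\sup_te^{-kt}|\cdot|_*$ if $k$ is large. Thus $I-D_\zz\cT(\zz,u)$ is invertible.

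The implicit function theorem provides a $C^1$ branch of fixed points on a neighborhood of $u$. By uniqueness, this branch is $\mathcal S$. Its derivative solves the linearizations of \eqref{T1}--\eqref{T2}. Define $\eta$ by the linearization of \eqref{mu}. As in Section~\ref{LOCAL}, the linear $L^2$ theory gives the stated regularity and \eqref{l1}--\eqref{l3}.
\end{proof}

\subsection{First-order optimality conditions}

Let $u^*$ be an optimal control and $(\phi^*,\sigma^*):=\mathcal S(u^*)$. All coefficients are now evaluated at this state. We set
\begin{align*}
&g_1:=\alpha_1(\phi^*-\phi_Q),&&g_2:=\alpha_2(\phi^*(T)-\phi_T),\\
&g_3:=\alpha_3(\sigma^*-\sigma_Q),&&g_4:=\alpha_4(\sigma^*(T)-\sigma_T).
\end{align*}
The adjoint problem is to find $(p,q,r)$ with
\[
p\in\LT2W,\qquad q,\,r\in\LT2V,\qquad p+\tau q,\ r\in\HT{V^*},
\]
such that, for every $v\in V$ and a.e.\ in $(0,T)$,
\begin{align}
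&-\langle\dt(p+\tau q),v\rangle+\iO(\nabla q-\chi\sigma^*\nabla r)\cdot\nabla v\nonumber\\
&\qquad+\iO\bigl((m-\gamma_\phi)p+F''(\phi^*)q-f_\phi r\bigr)v=\iO g_1v,\label{a1}\\
&-\Delta p=q,\label{a2}\\
&-\langle\dt r,v\rangle+\iO\nabla r\cdot\nabla v-\iO\bigl(\chi\nabla\phi^*\cdot\nabla r+\gamma_\sigma p+\chi q+f_\sigma r\bigr)v=\iO g_3v,\label{a3}\\
&(p+\tau q)(T)=g_2,\qquad r(T)=g_4.\label{a4}
\end{align}

\begin{theorem}
The adjoint problem has a unique solution.
\end{theorem}

\begin{proof}
Following \cite{GSS}, we use the unknown $z:=p+\tau q$ and put a large weight $N_0$ on \eqref{a3}. Equation \eqref{a2} means that $p=Rz$ and $q=\tau^{-1}(z-Rz)$. In particular,
\[
\|p\|+\|q\|\le c\|z\|,\qquad\iO\nabla q\cdot\nabla v=\frac1\tau\iO(\nabla z\cdot\nabla v-qv).
\]
We add \eqref{a1} with test function $v_1$ and $N_0$ times \eqref{a3} with test function $v_2$. The result is a backward evolution equation for $(z,r)$ in $H\times H$, with the inner product $\iO(zv_1+N_0rv_2)$. Up to terms that are bounded on $H\times H$, its bilinear form is
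\[
\frac1\tau\iO\nabla z\cdot\nabla v_1-\chi\iO\sigma^*\nabla r\cdot\nabla v_1+N_0\iO\nabla r\cdot\nabla v_2-N_0\chi\iO(\nabla\phi^*\cdot\nabla r)v_2.
\]
The form is measurable in time and, by \eqref{stab}, uniformly bounded on $V\times V$. Take $N_0:=\tau\chi^2\|\sigma^*\|_\infty^2+1$. By Young's inequality, its value at $(v_1,v_2)=(z,r)$ is at least
\[
\frac1{2\tau}\|\nabla z\|^2+\frac{N_0}4\|\nabla r\|^2-c\bigl(\|z\|^2+\|r\|^2\bigr).
\]
Lions' theorem on bounded forms satisfying a G{\aa}rding inequality \cite[Ch.~3]{LM} gives a unique solution with $z,r\in\HT{V^*}\cap\LT2V$. The formulas for $p$ and $q$ complete the proof.
\end{proof}

\begin{theorem}
Let $u^*$ be an optimal control and $(p,q,r)$ the associated adjoint state. Then
\begin{equation}\label{opt}
\int_Q(r+\alpha_5u^*)(u-u^*)\ge0\qquad\text{for every }u\in\Uad.
\end{equation}
If $\alpha_5>0$, this means that $u^*$ is the element of $\Uad$ closest to $-r/\alpha_5$ in $L^2(Q)$.
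\end{theorem}

\begin{proof}
Let $u\in\Uad$, $h:=u-u^*$ and $(\psi,\zeta):=D\mathcal S(u^*)h$. Since $\Uad$ is convex and $\cX$ embeds in $C^0([0,T];H\times H)$, Theorem~\ref{Frechet} and the chain rule give
\begin{equation}\label{pre}
\int_Q(g_1\psi+g_3\zeta)+\iO\bigl(g_2\psi(T)+g_4\zeta(T)\bigr)+\alpha_5\int_Qu^*h\ge0.
\end{equation}
We test \eqref{l1}, \eqref{l2} and \eqref{l3} by $p$, $q$ and $r$, and add. The terms containing $\eta$ cancel by \eqref{a2}. Subtracting \eqref{a1} with $v=\psi$ and \eqref{a3} with $v=\zeta$, we are left with
\[
\frac d{dt}\iO\bigl((p+\tau q)\psi+r\zeta\bigr)=\iO(rh-g_1\psi-g_3\zeta).
\]
We integrate over $(0,T)$ and use \eqref{a4} and $\psi(0)=\zeta(0)=0$. It follows that the first two integrals in \eqref{pre} add up to $\int_Qrh$, which proves \eqref{opt}.
\end{proof}

\end{document}
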